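# Decentralised eradication with an Allee effect: nonexistence of regular Markovian Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two regions sharing an invasive species with an Allee effect can stop culling once the populations are small enough to die out unaided. We show that this last phase of control can be incompatible with a regular Markovian Nash equilibrium. We work in the prevention and eradication game of Boucekkine, Ruan and Sahlin, with smooth convex costs and positive marginal costs at zero effort. For identical regions, no equilibrium in locally Lipschitz strategies exists if the carrying capacity is at least twice the Allee threshold, discounting is moderate, and prevention is not too cheap. This covers the baseline calibration of that model at every discount rate up to $3/32$. With analytic costs, weak strategic interaction and sufficiently costly prevention, there is no equilibrium with nondecreasing value functions, even among strategies that are only continuous almost everywhere. In that case no nonnegative, nondecreasing, locally Lipschitz pair of functions solves the Hamilton–Jacobi–Bellman system to within a fixed positive error. Both results hold on open sets of parameters, which include non-identical regions.

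**Keywords:** invasive alien species, differential games, Markov perfect equilibrium, Allee effect, unique continuation

## 1 Introduction

The control of an invasive alien species (IAS) in one jurisdiction benefits its neighbours, and the resulting externality is commonly studied with dynamic games [1, 2]. Boucekkine, Ruan and Sahlin [3] brought the Allee effect into this literature. In their two-region model, extinction is locally stable, so a temporary campaign can remove the species for good. They consider a central planner, open-loop Nash equilibria and Markovian Nash equilibria. The last concept describes governments that react to observed populations and cannot commit. The authors leave existence aside, and they exclude Markovian equilibria from their computations because they expect several of them.

That expectation is well founded when there is one state variable. Such games often have a continuum of equilibria [4, 5], discontinuous equilibria have been constructed for a lake with a tipping point [6], and Jaakkola and Wagener [7] have developed a general treatment of discontinuous strategies. Much less is known with two state variables. Cai, Xepapadeas and de Zeeuw [8] compute feedback solutions of a two-dimensional lake game. Bressan and Shen [9, 10] showed that the Hamilton–Jacobi–Bellman (HJB) system of a multidimensional game is generically not hyperbolic, so that its Cauchy problem is ill posed. Their work is the closest to ours, but ill-posedness does not decide whether a given game has an equilibrium. Other negative results rest on purpose-built examples. One is a game with no continuous value, because one player is indifferent between paths that the other ranks strictly [11]. Another is a stochastic game with very irregular data [12].

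We prove two nonexistence theorems for the model of [3] itself.

The first concerns Lipschitz strategies. Take identical regions with growth function $f$, Allee threshold $A$, carrying capacity $K$, migration rate $m$ and discount rate $\rho$. Let the costs be smooth and convex as in Assumption 1 below, and let $\alpha,\beta>0$ be the marginal costs of the first units of prevention and eradication. If
$$K\ge 2A,\qquad \rho\le f'(A),\qquad \alpha\ge m\beta, \tag{1}$$
then there is no Markovian Nash equilibrium in locally Lipschitz strategies, symmetric or not. The obstruction lies below the Allee threshold, inside the basin of extinction. It remains if jumps are allowed elsewhere, for instance where the regions choose between eradication and living with the species.

The second theorem needs analytic costs, weak strategic interaction and costly prevention, each in an explicit sense. It allows the strategies to be discontinuous on any null set. No equilibrium then has the property that a larger infestation is weakly worse for both regions, and the HJB system cannot even be solved approximately by functions with that property.

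The two results have a common cause. Near extinction neither region acts, which fixes the value functions there. Moving back in time, region 1 is the first to become active where its population is relatively large, and region 2 is the first where the reverse holds. Each order determines the equilibrium in the zone where both are active, and the two answers disagree.

For discontinuous strategies, the main step is an inequality that gives a sign, up to lower-order terms, to the Jacobian determinant of the difference of two solutions. Reading such a sign as a form of ellipticity is an idea from the theory of differential inclusions [13]. The logarithmic test function that we then use comes from the theory of mappings of finite distortion [14].

Section 2 sets out the game. Section 3 isolates the state at which both regions would stop together. Sections 4 and 5 state the two theorems and explain the arguments. Section 6 verifies the hypotheses, and Section 7 concludes. The longer proofs are in the Appendix.

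## 2 Model and institutional setting

### 2.1 Model

Regions are indexed by $l=1,2$, and $-l$ is the other region. As in [3], the populations $x=(x_1,x_2)\in\mathbb R^2_+$ obey
$$\dot x_l=F_l(x,u,v)=f_l(x_l)-u_{-l}m_lx_l+u_lm_{-l}x_{-l}-v_lx_l,$$
$$f_l(x)=r_lx\Big(1-\frac{x}{K_l}\Big)\frac{x-A}{K_l},$$
with $r_l,m_l>0$ and $0<A<K_l$. Region $l$ chooses the permeability $u_l\in(0,1]$ of its border and its eradication effort $v_l\in[0,1)$. It is *idle* when $(u_l,v_l)=(1,0)$. It minimises the integral, discounted at rate $\rho>0$, of
$$R_l=n_l(x_l)+p_l(u_l)+q_l(v_l).$$

**Assumption 1.** For $l=1,2$:

1. $n_l\in C^2[0,\infty)$ is convex, $n_l(0)=0$, and $n_l'>0$ on $(0,\infty)$.
2. $p_l\in C^1(0,1]$ is strictly convex, $p_l(1)=0$, $p_l(0+)=\infty$, and $\alpha_l:=-p_l'(1)>0$.
3. $q_l\in C^2[0,1)$ satisfies $q_l''>0$, $q_l(0)=0$, $q_l(1-)=\infty$, and $\beta_l:=q_l'(0)>0$.

We write $k_l=q_l''(0)$. The costs are *analytic* if $n_l$ is real analytic on a neighbourhood of $[0,\infty)$ and $q_l$ is real analytic at $0$. The specification used in [3] is
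$$n_l(x)=\eta_lx^2,\qquad p_l(u)=\alpha_l\Big(\frac1u-1\Big),\qquad q_l(v)=\frac{\beta_lv}{1-v}. \tag{2}$$
It satisfies Assumption 1 with $k_l=2\beta_l$, and it is analytic.

### 2.2 Markovian Nash equilibria

A *strategy* is a Borel map $(u_l,v_l):\mathbb R_+^2\to(0,1]\times[0,1)$ that is continuous at almost every state. A pair of strategies turns $F_1,F_2,R_1,R_2$ into functions of the state.

An *outcome* of the pair is a locally absolutely continuous path $X(\tau)$, together with measurable cost flows $\mathcal R_1(\tau),\mathcal R_2(\tau)$. We require that, at almost every time, each of $\dot X_1,\dot X_2,\mathcal R_1,\mathcal R_2$ lies between the lower and upper semicontinuous envelopes of the corresponding function at $X(\tau)$. This includes Carathéodory, Filippov and Krasovskii solutions. Where the strategies are continuous, it is the ordinary notion.

**Definition 1.** A pair of strategies is a *Markovian Nash equilibrium*, with finite values $V=(V_1,V_2)$, if the following hold.

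- **(E1)** From every state there is an outcome such that, for both $l$ and all $T\ge0$,
$$V_l(X(T))=\int_T^\infty e^{-\rho(\tau-T)}\mathcal R_l\,d\tau .$$
- **(E2)** If region $l$ replaces its strategy by a constant action, then for every state $x$ and every $T>0$ some outcome from $x$ satisfies
$$V_l(x)\le\int_0^Te^{-\rho\tau}\mathcal R_l\,d\tau+e^{-\rho T}V_l(X(T)).$$

The definition is deliberately weak. By the principle of optimality, the usual notions of Markov perfection imply it whenever constant deviations have outcomes. That is automatic for continuous strategies, and for Filippov or Krasovskii solutions.

## 3 General mathematical approach

### 3.1 The HJB system

At positive states put $y_l=\log x_l$ and
$$P_{lj}=\frac{\partial V_l}{\partial y_j},\qquad \mu_l=\frac{m_{-l}x_{-l}}{x_l},\qquad g_l=-\frac{f_l(x_l)}{x_l}+m_l-\mu_l,\qquad G_l=\mu_lP_{ll}-m_{-l}P_{l,-l}.$$
Here $P_{ll}$ and $G_l$ are the marginal benefits of eradication and prevention. Without prevention, $\dot y_l=-(g_l+v_l)$.

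The expression $R_l+\nabla_xV_l\cdot F$ has a unique minimiser $(u_l^*,v_l^*)$ in the action of region $l$, and this minimiser does not depend on the other action. We have $u_l^*=1$ exactly when $G_l\le\alpha_l$. Also $v_l^*=\phi_l(P_{ll})$, where $\phi_l=0$ on $(-\infty,\beta_l]$ and $\phi_l=(q_l')^{-1}$ above $\beta_l$. Define the HJB residual
$$\mathcal E_l[V]=\rho V_l-R_l(x_l,u_l^*,v_l^*)-\nabla_xV_l\cdot F(x,u^*,v^*).$$
Where $u_1^*=u_2^*=1$, it equals
$$\rho V_l+\sum_{j}(g_j+v_j)P_{lj}-n_l-q_l(v_l),\qquad v_j=\phi_j(P_{jj}). \tag{3}$$

**Lemma 1.** *In an equilibrium, consider a positive state where the strategies are continuous and $V$ is differentiable. There the actions are $(u_l^*,v_l^*)$, and $\mathcal E_l[V]=0$.*

*Proof.* Letting $T\downarrow0$ in (E1) gives $\rho V_l=R_l+\nabla_xV_l\cdot F$ at the equilibrium actions. Doing so in (E2) gives $\rho V_l\le R_l+\nabla_xV_l\cdot F$ for every action of region $l$. ∎

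### 3.2 The junction

The *free flow* $X^0(\tau;x)$ is the flow when both regions are idle. Its Jacobian at the origin has negative trace and positive determinant, so the origin is exponentially stable. On its basin $\mathcal B$, the cost of doing nothing is
$$V_l^0(x)=\int_0^\infty e^{-\rho\tau}n_l\big(X_l^0(\tau;x)\big)\,d\tau .$$
Exponential stability makes $V^0$ of class $C^2$, and analytic if the costs are analytic. A superscript $0$ marks quantities computed from $V^0$. Since the free flow is cooperative and irreducible, all $P^0_{lj}$ are positive at positive states.

**Definition 2.** A positive state $\hat x\in\mathcal B$, with forward free orbit $\Lambda$, is a *junction* if (J1)–(J3) hold for $l=1,2$.

**(J1)** $P^0_{ll}(\hat x)=\beta_l$, while $P^0_{ll}<\beta_l$ on $\Lambda\setminus\{\hat x\}$ and $G_l^0<\alpha_l$ on $\Lambda$.

**(J2)** The numbers $s_j=g_j(\hat x)$ are positive, and $\gamma_{lj}=s_j\,\partial_{y_j}P^0_{ll}(\hat x)$ satisfy $0<\gamma_{l,-l}<\gamma_{ll}$.

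To state the last condition, put
$$E_l=P^0_{l,-l}(\hat x),\qquad \lambda_l=\frac{E_l}{k_ls_l},\qquad \kappa=\lambda_1\lambda_2,\qquad \sigma_l=\frac{\gamma_{l1}+\gamma_{l2}}{k_l},\qquad \pi_l=\frac{\gamma_{l,-l}}{\gamma_{l1}+\gamma_{l2}}\in(0,\tfrac12).$$
Let $d_l=\sigma_l-\lambda_l\pi_{-l}\sigma_{-l}$. When $d_l>0$, let
$$c_l=\frac{\sigma_l(1-2\pi_l)+\lambda_l\pi_{-l}\sigma_{-l}(1-2\pi_{-l})}{d_l}.$$

**(J3)** If $d_l>0$, then $\displaystyle \frac{\lambda_{-l}d_l}{2\sigma_{-l}}(1-c_l)^++\frac\kappa4(1-c_l^2)<1$.

Condition (J1) says that both regions lose interest in culling at $\hat x$. Condition (J2) says that the incentive to cull responds more to a region's own population than to its neighbour's. We shall see that (J3) is automatic for identical regions. The number $\kappa$ measures the strength of the strategic interaction.

Let $\mathcal Z$ be the set of positive states of $\mathcal B$ along whose whole free orbit $P^0_{ll}<\beta_l$ and $G_l^0<\alpha_l$ for both $l$. It is open and contains $\Lambda\setminus\{\hat x\}$. By (J2), both $P^0_{ll}$ decrease along the free flow near $\hat x$. Therefore
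$$\text{near }\hat x,\qquad \mathcal Z=\{P^0_{11}<\beta_1,\ P^0_{22}<\beta_2\}. \tag{4}$$

### 3.3 The tangent game

Introduce coordinates $(t,z)$ by
$$y_1-\hat y_1=s_1(t+z),\qquad y_2-\hat y_2=s_2(t-z).$$
At $\hat x$ the free flow is $-\partial_t$. We picture $t$ as vertical. Put $D_l=s_l\partial_{y_l}$, so that $D_1=\frac12(\partial_t+\partial_z)$ and $D_2=\frac12(\partial_t-\partial_z)$. The linear parts of $(P^0_{ll}-\beta_l)/k_l$ at $\hat x$ are
$$\ell_1=\sigma_1\big(t+(1-2\pi_1)z\big),\qquad \ell_2=\sigma_2\big(t-(1-2\pi_2)z\big).$$
Magnifying the HJB system around $\hat x$, with $w_l$ standing for $(V_l-V_l^0)/(k_ls_l)$, will lead to
$$\begin{gathered}\partial_tw_l=-\lambda_lv_{-l},\qquad v_l=S_l^+,\qquad S_l=\ell_l+D_lw_l,\\ v=w=0\ \text{ on }\{\ell_1<0,\ \ell_2<0\}.\end{gathered} \tag{5}$$
Where both $S_l$ are nonnegative, this implies
$$\partial_tv_l=\sigma_l-\lambda_lD_lv_{-l}. \tag{6}$$

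We can solve (5) upwards in the half-plane $z>0$. Region 1 becomes active first, at $\ell_1=0$. Beyond that line,
$$w_1=0,\qquad w_2=-\frac{\lambda_2\ell_1^2}{2\sigma_1},\qquad S_2=\ell_2-\lambda_2\pi_1\ell_1. \tag{7}$$
If $d_2\le0$, region 2 never joins. If $d_2>0$, then $S_2=d_2\xi$ with $\xi=t-c_2z$, and region 2 joins at $\xi=0$. Put $b=d_2/\big(1-\frac\kappa4(1-c_2^2)\big)$. The continuation is
$$\begin{aligned}
w_1^{\rm I}&=-\tfrac12\lambda_1b\,\xi^2, & w_2^{\rm I}&=-\frac{\lambda_2\ell_1^2}{2\sigma_1}+\tfrac14\kappa b(1-c_2)\,\xi^2,\\
v_1^{\rm I}&=\ell_1-\tfrac12\lambda_1b(1-c_2)\,\xi,\qquad & v_2^{\rm I}&=b\,\xi .
\end{aligned} \tag{8}$$
By (J3), both components of $v^{\rm I}$ are positive on $\{z\ge0,\ t>c_2z\}$. If $d_1>0$, exchanging the regions and changing the sign of $z$ gives a second continuation $(w^{\rm II},v^{\rm II})$.

**Lemma 2.** *If $d_1,d_2>0$, then $v^{\rm I}(t,0)\ne v^{\rm II}(t,0)$ for $t>0$.*

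*Proof.* Both maps are linear and solve (6), which determines $\partial_zv$ from $\partial_tv$. If they agreed on the ray, they would agree everywhere. Then $\partial_tw_2$ and $D_2w_2$ would agree as well, so $w_2^{\rm I}=w_2^{\rm II}$, which is a multiple of $(t+c_1z)^2$. By (8), $(t+(1-2\pi_1)z)^2$ would be a linear combination of $(t-c_2z)^2$ and $(t+c_1z)^2$. These three squares are linearly independent, because $-c_2<1-2\pi_1<c_1$. ∎

## 4 Equilibria in Lipschitz strategies

Lemma 2 rules out the obvious candidate. A solution could still switch efforts on and off in a more complicated way, perhaps infinitely often. The next result excludes this, for every value of $\kappa$.

**Proposition 1.** *At a junction, system (5) has no almost everywhere solution on $\mathbb R^2$ with $v$ Lipschitz and $w$ locally Lipschitz.*

The proof is in Appendix A. Its main observation is that, along almost every vertical line, a region's incentive $S_l$ is affine while that region is inactive and the other is active. The incentive therefore cannot leave zero downwards and then return.

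**Theorem 1.** *Let Assumption 1 hold and let $\hat x$ be a junction. No Markovian Nash equilibrium has strategies that are Lipschitz on a neighbourhood of $\Lambda\cup\{0\}$ in $\mathbb R^2_+$. In particular, there is no equilibrium in locally Lipschitz strategies.*

The proof is in Appendix B. The Allee effect forces both regions to be idle near the origin, and this property propagates back to $\hat x$. Magnifying the equilibrium at $\hat x$ then gives a solution of (5).

The obstruction is strategic. If the externalities $\lambda_l$ are set to zero, (5) has the solution $w=0$, $v_l=\ell_l^+$.

## 5 Discontinuous strategies and approximate solutions

One might hope to join the two continuations across jumps in the strategies, as is done with one state variable [6, 7]. When the interaction is weak, this cannot be done with monotone values.

**Assumption 2.** The costs are analytic, and there is a junction $\hat x\in(0,A)^2$ with the following properties.

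1. $\kappa<4$ and $d_1,d_2>0$.
2. For some $\nu\in(0,1)$ and both $l$, the functions $g_l$ and $\alpha_l(\nu-\mu_l)-\mu_l\big(n_l+q_l(\nu)\big)$ have positive infima on $\Lambda$.

The inequality $\kappa<4$ says exactly that (6) is elliptic. The second condition makes prevention too costly to be used near $\Lambda$. We call $V$ *nondecreasing* if each $V_l$ is nondecreasing in both populations.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal O$ be an open neighbourhood of $\Lambda\cup\{0\}$ in $\mathbb R_+^2$.*

*(a) There is $\varepsilon_0>0$ such that every nonnegative, nondecreasing, locally Lipschitz $V$ on $\mathcal O$ satisfies*
$$\max_l\ \operatorname*{ess\,sup}_{\mathcal O}\,|\mathcal E_l[V]|\ \ge\ \varepsilon_0 .$$

*(b) No Markovian Nash equilibrium has values that are nondecreasing on $\mathcal O$.*

*(c) No Markovian Nash equilibrium has values of class $C^1$ on $\mathcal O$.*

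Part (b) assumes no continuity of the values. The strategies need only be continuous almost everywhere.

The proof is in Appendix C. We first extend the two continuations to exact analytic solutions $V^{\rm I}$ and $V^{\rm II}$, and compare an arbitrary candidate with each. Up to lower-order terms, the Jacobian determinant of the difference has a fixed sign and dominates the squared difference in efforts. This controls the derivative of the difference along trajectories. It controls the full gradient only where both reference efforts are positive. We show that this partial control is enough to carry equality from a neighbourhood of extinction into the zone where both regions are active. The candidate would then equal both $V^{\rm I}$ and $V^{\rm II}$, contrary to Lemma 2.

## 6 Identical regions and calibrated examples

### 6.1 Verifying the hypotheses

For identical regions we drop the index $l$. Put $s(a)=-f(a)/a$, which is positive and decreasing on $(0,A)$.

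**Proposition 2.** *Let the regions be identical, let Assumption 1 hold, and let $K\ge2A$.*

*(a) The equation $P^0_{11}(a,a)=\beta$ has at most one root $\hat a\in(0,A)$. It has one if $\rho\le f'(A)$.*

*(b) Suppose the root exists, and put $E=P^0_{12}(\hat a,\hat a)>0$. If $\alpha>m(\beta-E)$, then $(\hat a,\hat a)$ is a junction.*

*(c) Assumption 2 holds if, in addition, the costs are analytic and, for some $\nu\in(0,1)$,*
$$E<2k\,s(\hat a),\qquad \alpha(\nu-m)>m\big(n(\hat a)+q(\nu)\big).$$

*(d) With the costs (2), the existence of a junction in (b) and the conclusion of (c) persist under all sufficiently small changes of $A$, $\rho$ and $(r_l,K_l,m_l,\eta_l,\alpha_l,\beta_l)_{l=1,2}$.*

The proof is in Appendix D. In particular, Theorem 1 applies under (1).

For quadratic damage, put $\vartheta(a)=\rho+s(a)-f'(a)$. This function decreases on $[0,A)$, starting from $\vartheta(0)=\rho+2rA/K$. Appendix D also proves
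$$P^0_{11}(a,a)\ge\frac{\eta a^2}{\vartheta(0)},\qquad \frac{m}{\vartheta(0)+m}\le\frac E\beta\le\frac{m}{\vartheta(\hat a)+m}, \tag{9}$$
where the last inequality requires $\vartheta(\hat a)>0$.

### 6.2 Examples

We use the costs (2). The ecological baseline of [3] is $A=1$, $K=4$, $r=0.5$, $m=0.4$, so $f'(A)=3/32$.

**The original calibrations.** For $\rho\le3/32$, (9) gives $E/\beta>1/2$. Theorem 1 therefore applies for every $\eta>0$ as soon as $\alpha\ge\beta/5$. This includes the baseline $(\alpha,\beta)=(0.05,0.2)$ and all four scenarios in Table 1 of [3].

**Slower migration.** Keep $A,K,r$ and take scenario I of [3], that is, $\eta=1$, $\alpha=0.1$, $\beta=0.2$. Let $\rho=0.05$ and $0<m\le0.1$. By (9), $\hat a^2\le0.06$, so $\hat a<1/4$. Since $s(1/4)=45/512$ and $\vartheta(1/4)>0.19$,
$$\frac E\beta<\frac{10}{29}<\frac{45}{128}<4s(\hat a).$$
With $\nu=1/2$,
$$\alpha(\nu-m)\ge0.04>0.026\ge m\big(n(\hat a)+q(\nu)\big).$$
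Both theorems apply.

**Highly damaging species.** Write $s_0=rA/K$, and suppose
$$K\ge2A,\qquad m<\min\{1,\ 4s_0(\rho+2s_0+m)\},\qquad \alpha>\frac{m\beta}{(1-\sqrt m)^2}.$$
By (9), the root $\hat a$ exists for large $\eta$ and tends to $0$ as $\eta\to\infty$, while $E/\beta\to m/(\rho+2s_0+m)$. Taking $\nu=\sqrt m$ shows that both theorems apply for all sufficiently large $\eta$.

## 7 Conclusion and discussion

The Allee effect gives the infinite-horizon game a terminal phase in which nobody acts and the values are known. With two regions, the values can be continued backwards from this phase in two incompatible ways. As a result, the symmetric calibrations of [3] have no equilibrium in locally Lipschitz strategies when $\rho\le3/32$. Under Assumption 2, any equilibrium would have to make some region strictly better off after some increase in the infestation.

This matters for applied work. A comparison between cooperation and Markovian competition in such models needs an existence argument. Under Assumption 2, no refinement of a numerical method with nonnegative, nondecreasing Lipschitz approximations can drive the HJB residual uniformly to zero, however small it is at the grid points.

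The results have limits. At the original migration rate $m=0.4$, our calibrated examples use only Theorem 1, so equilibria with non-Lipschitz strategies remain possible there. Under Assumption 2, we do not exclude equilibria with non-Lipschitz strategies whose values are neither monotone nor $C^1$. The residual bound concerns the HJB equations, and does not rule out approximate equilibria in the sense of payoffs. The argument also needs a positive marginal cost at zero effort, and it does not cover the case where prevention is the last instrument to be abandoned.

Finally, nothing here concerns the planner or open-loop equilibria. In related games, equilibria are known to exist when strategies have memory [11] or the dynamics carry nondegenerate noise [15]. These are natural settings in which to study decentralised eradication further.

## Appendix A. Proof of Proposition 1

Suppose $(w,v)$ is such a solution. Every vertical line lies in $\{\ell_1<0,\ell_2<0\}$ for very negative $t$. Hence $w_l=-\lambda_l\int_{-\infty}^tv_{-l}$, and almost everywhere
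$$S_l=\ell_l-\lambda_l\int_{-\infty}^tD_lv_{-l}\,dt'. \tag{10}$$
We use this representative of $S_l$. On almost every vertical line it is Lipschitz in $t$, with a constant $M$ independent of the line, and $v_l=S_l^+$ for all $t$. We work in $z>0$, and set $c_2=\infty$ if $d_2\le0$.

**Step 1: $v=(\ell_1^+,0)$ for $t\le c_2z$.** The function $\hat S=\ell_2-\lambda_2\pi_1\ell_1^+$ is negative for $t<c_2z$. Suppose $v_2=0$ on $\{t\le az\}$, which is true for very negative $a$. By (10), $v_1=\ell_1^+$ and $S_2=\hat S$ on that set.

If $a<c_2$, then $S_2(az,z)=z\hat S(a,1)<0$. So $v_2$ vanishes up to $t=(a+|\hat S(a,1)|/M)z$. The set of such $a$ is closed, and the claim follows.

In Steps 2 and 3 we assume $d_2>0$. We call $\{t=c_2z,\ z>0\}$ the *entry ray*.

**Step 2: no return.** We claim that on almost every vertical line, $S_2$ is affine on each interval where $v_2=0<v_1$.

Fix rationals $a<a'$. Let $Z$ be the set of $z$ such that $v_2=0<v_1$ on $[a,a']\times\{z\}$. Almost everywhere on $[a,a']\times Z$ we have $\nabla v_2=0$, so (10) gives
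$$v_1(t,z)=v_1(a,z)+\sigma_1(t-a).$$
Two Lipschitz functions have equal gradients almost everywhere on the set where they coincide. Thus $D_2v_1$ is independent of $t$ there, and (10) proves the claim.

Call a vertical segment *good* if it rises from the entry ray, $v_1>0$ on all of it, and $v_2>0$ at its top. Nearby segments are then good too. On almost every one of them, $S_2$ is zero at the bottom and positive at the top. A component of $\{S_2<0\}$ would be an interval on which $S_2$ is affine and vanishes at both ends, which is impossible. So $S_2\ge0$ on these segments.

Consequently (6) holds above the entry ray near any good segment. Define $\Delta=v-v^{\rm I}$ above the entry ray and $\Delta=0$ below it. This function is Lipschitz. In a full neighbourhood of any good segment it solves
$$\partial_z\Delta=\mathsf M\,\partial_t\Delta,\qquad \mathsf M=\begin{pmatrix}1&2/\lambda_2\\-2/\lambda_1&-1\end{pmatrix},\qquad \mathsf M^2=\Big(1-\frac4\kappa\Big)I. \tag{11}$$

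Good segments exist arbitrarily close to every point of the entry ray. Indeed, $v_1>0$ near such a point. If $v_2$ vanished near it, Step 1 and (10) would give $S_2=\hat S>0$ just above the ray, a contradiction.

**Step 3: $v=v^{\rm I}$ on $\Sigma=\{z>0,\ t>c_2z\}$.**

If $\kappa<4$, solutions of (11) become harmonic after a rescaling of $z$, so they are analytic. Hence $\Delta=0$ near a good segment, and the interior of $\{\Delta=0\}$ in $\Sigma$ is nonempty. Near a limit point of this interior in $\Sigma$, both efforts are positive, so (11) holds and $\Delta$ vanishes. By connectedness, $\Delta=0$ on $\Sigma$.

If $\kappa\ge4$, put $c_0=\sqrt{1-4/\kappa}$. Condition (J3) gives $c_0<c_2$. System (11), read as an evolution in $z$, has propagation speed $c_0$. For $\kappa>4$ this follows by diagonalising $\mathsf M$. For $\kappa=4$ it follows from $\partial_z(\mathsf M\Delta)=0$ and $\partial_z\Delta=\partial_t(\mathsf M\Delta)$.

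Take a good segment at $z=z_1$, and consider the wedge
$$\{0<z\le z_1,\ \ t\le c_2z_1-c_0(z_1-z)\}.$$
On its section at $z_1$, $\Delta$ vanishes, and (11) holds nearby. So $\Delta=0$ on the sections with $z$ close to $z_1$.

Suppose $\Delta=0$ on the section at some $z_0\in(0,z_1)$. The part of that section above the entry ray is a good segment, because $v=v^{\rm I}$ on it. Thus (11) holds near the section, and $\Delta$ also vanishes on the sections with $z$ slightly below $z_0$. By continuity, $\Delta=0$ on the whole wedge. Since $c_0<c_2$, these wedges cover $\Sigma$ as $z_1\to\infty$.

**Step 4: the traces disagree.** For $t>0$, the limit of $v$ as $z\downarrow0$ is $(\sigma_1t,0)$ if $d_2\le0$, and $v^{\rm I}(t,0)$ otherwise. Likewise, the limit as $z\uparrow0$ is $(0,\sigma_2t)$ if $d_1\le0$, and $v^{\rm II}(t,0)$ otherwise. The vectors $v^{\rm I}(t,0)$ and $v^{\rm II}(t,0)$ have positive components, and they differ by Lemma 2. So the two limits differ in all four cases, contradicting the continuity of $v$. ∎

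## Appendix B. Proof of Theorem 1

Suppose the equilibrium strategies are Lipschitz on a relatively open set $\mathcal O\supset\Lambda\cup\{0\}$. Inside $\mathcal O$, outcomes are given by an ordinary flow $X_\tau$. Put $W=V-V^0$.

**Step 1: both regions are idle near the origin.** Every outcome from $0$ stays at $0$. Applying (E2) to the idle action gives $V_l(0)=0$, so by (E1) both regions are idle at $0$.

On $\{|x|\le\epsilon\}$, the equilibrium vector field therefore differs from the linearised free field by a map with Lipschitz constant $O(\epsilon)$. In a Euclidean norm adapted to that stable linear field, the equilibrium flow is contracting near $0$. By (E1), $V$ is Lipschitz there, so $P_{ll}$ and $G_l$ are $O(|x|)$. Lemma 1 and the continuity of the strategies prove the claim.

**Step 2: idleness propagates.** Let $\mathcal I$ be the set of positive states of $\mathcal B$ whose free orbit lies in the interior of the set where both regions are idle. By Step 1, $\mathcal I$ is open. It is forward invariant, and $W=0$ on it.

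If $X_h$ maps a small ball into $\mathcal I$, through $\mathcal O$, then on that ball
$$W_l=\int_0^he^{-\rho\tau}R_l(X_\tau)\,d\tau+e^{-\rho h}V_l^0\circ X_h-V_l^0 .$$
Both the supremum and the Lipschitz constant of $X_h-\mathrm{id}$ are $O(h)$, and $V^0\in C^2$. Hence, with a locally uniform constant,
$$\operatorname{Lip}(W)\le Ch\quad\text{on the ball.} \tag{12}$$

Let $x\in\mathcal Z$ have its free orbit in $\mathcal O$. That orbit eventually enters $\mathcal I$. If $x\notin\mathcal I$, let $x'$ be the last point of the orbit outside $\mathcal I$. The equilibrium path from $x'$ is its free orbit. So for every small $h>0$, (12) holds on some ball about $x'$.

For small $h$, the strict inequalities defining $\mathcal Z$ then hold for $V$ almost everywhere near $x'$. By Lemma 1, both regions are idle near $x'$, so $x'\in\mathcal I$. This contradiction shows that $x\in\mathcal I$. In particular, $\mathcal Z\subset\mathcal I$ near $\hat x$.

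**Step 3: magnification.** By continuity, both regions are idle at $\hat x$. On the ball of radius $\epsilon$ about $\hat x$, the equilibrium field is thus $-\partial_t+O(\epsilon)$. By (4), it carries this ball into $\mathcal I$ in a time $O(\epsilon)$. So (12) gives $\nabla W=O(\epsilon)$ and $W=O(\epsilon^2)$ on the ball.

By (J1) and Lemma 1, there is no prevention near $\hat x$. Subtract the equation $\rho V_l^0+g\cdot\nabla_yV_l^0=n_l$ from the HJB equation given by (3). Almost everywhere on the ball we obtain
$$\partial_tW_l=-E_lv_{-l}+O(\epsilon^2),\qquad v_l=\Big(\ell_l+\frac{D_lW_l}{k_ls_l}\Big)^++o(\epsilon).$$
Set
$$w_l^\epsilon(t,z)=\frac{W_l(\epsilon t,\epsilon z)}{\epsilon^2k_ls_l},\qquad v^\epsilon(t,z)=\frac{v(\epsilon t,\epsilon z)}\epsilon,\qquad S_l^\epsilon=\ell_l+D_lw_l^\epsilon .$$
Along a subsequence, $w^\epsilon\to w$ and $v^\epsilon\to v$ locally uniformly, and $S^\epsilon\to S$ weakly-$*$ on bounded sets. The limit $v$ is globally Lipschitz and nonnegative, and $w$ is locally Lipschitz.

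The relations $S_l^\epsilon\le v_l^\epsilon+o(1)$ and $v_l^\epsilon(v_l^\epsilon-S_l^\epsilon)=o(1)$ pass to the limit, and give $v_l=S_l^+$. The linear equation in (5) also passes to the limit. The vanishing condition follows from (4) and Step 2. This contradicts Proposition 1. ∎

## Appendix C. Proof of Theorem 2

Let $\mathcal N\subset\mathcal O$ be the union of the forward free orbits that start in a small open ball about $\hat x$.

In the coordinates $(x_1+x_2,\ \log(x_1/x_2))$, the free field and the functions $g_l,\mu_l$ extend smoothly to $x_1+x_2=0$. In these coordinates $\Lambda$ converges to a hyperbolic sink, given by the Perron eigenvector of the linearisation at the origin. Nearby orbits therefore stay uniformly close to $\Lambda$. Hence, if the ball is small, $x_l<A$ on $\mathcal N$ and the two functions in Assumption 2 have positive infima on $\mathcal N$.

We prove the following statement, which implies (a).

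**Claim.** *There is no sequence of nonnegative locally Lipschitz pairs $V^n$ on $\mathcal N$ such that, almost everywhere, all $P_{lj}^n\ge0$ and $|\mathcal E_l[V^n]|\le\varepsilon_n\to0$.*

Suppose there is such a sequence. We omit the index $n$ when possible.

### Step 1: a priori bounds

Under the action $(1,\nu)$ of region $l$, whatever the other region does,
$$\dot y_l\le-(\nu-\mu_l),\qquad \dot y_{-l}\le-g_{-l}\qquad\text{on }\mathcal N. \tag{13}$$
Comparing the minimiser with this action gives
$$\rho V_l+(\nu-\mu_l)P_{ll}+g_{-l}P_{l,-l}\le n_l+q_l(\nu)+\varepsilon .$$
Thus $V$ and $P$ are bounded by a constant $L$ independent of $n$. For large $n$, also $G_l\le\mu_lP_{ll}<\alpha_l$. So the residual is given by (3).

Since $v_lP_{ll}\ge q_l(v_l)$, (3) yields $g_lP_{ll}\le n_l+\varepsilon$. For large $n$, both efforts therefore vanish on the part of $\mathcal N$ where $x_1+x_2$ is below a fixed small constant. That part is forward invariant. Integration along almost every free orbit gives $|V_l-V_l^0|\le\varepsilon/\rho$ there.

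Along a subsequence, $V^n$ converges locally uniformly to a locally Lipschitz pair $V^\infty$, and $V^\infty=V^0$ near the origin.

### Step 2: exact reference solutions

Let $\tilde\phi_l$ be the analytic inverse of $q_l'$ near $\beta_l$. Set (3) equal to zero, first with $(v_1,v_2)=(\tilde\phi_1(P_{11}),0)$, and then with $v_l=\tilde\phi_l(P_{ll})$ for both $l$. This gives two analytic first-order systems. At the $1$-jet of $V^0$ at $\hat x$, their characteristic determinants for the conormal $dt-c\,dz$ are $1$ and $1-\frac\kappa4(1-c^2)$, respectively. Neither vanishes.

By the Cauchy–Kovalevskaya theorem, the first system has an analytic solution $V^{(1)}$ near $\hat x$ with the same $1$-jet as $V^0$ on the curve $\Gamma=\{P^0_{11}=\beta_1\}$. The quadratic part of $V^{(1)}-V^0$ at $\hat x$ is a vector multiple of $\ell_1^2$. The equations identify it with (7), after division of the components by $k_ls_l$.

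Therefore $\Gamma'=\{P^{(1)}_{22}=\beta_2\}$ is an analytic curve tangent to $t=c_2z$. In the same way, the second system has an analytic solution $V^{\rm I}$ with the same $1$-jet as $V^{(1)}$ on $\Gamma'$. The quadratic part of $(V^{\rm I}_l-V_l^0)/(k_ls_l)$ is $w_l^{\rm I}$.

Let $\mathcal U\subset\mathcal N$ be a small neighbourhood of $\hat x$, whose size is fixed in Step 3. On $\mathcal U\cap\{z>0\}$ define
$$\bar V=\begin{cases}V^0&\text{below }\Gamma,\\ V^{(1)}&\text{between }\Gamma\text{ and }\Gamma',\\ V^{\rm I}&\text{above }\Gamma'.\end{cases}$$
On $\mathcal Z$ put $\bar V=V^0$. By the signs found in Section 3.3, the efforts used in each piece are $\bar v_l=\phi_l(\bar P_{ll})$. So $\bar V$ has a locally Lipschitz gradient and makes (3) vanish. Put
$$\bar s=g+\bar v,\qquad \mathcal D=\bar s\cdot\nabla_y .$$

Construct $V^{\rm II}$ symmetrically. Choose a small truncated cone $\mathcal C=\{|z|<\iota t,\ t<\iota\}\subset\mathcal U$, lying above $\Gamma'$ and its counterpart, on which both efforts of $V^{\rm I}$ and both efforts of $V^{\rm II}$ are positive. On $\mathcal C$ put $\bar V=V^{\rm I}$.

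Take $y^*\in\mathcal C$ on the ray $z=\iota t/2$, close to $\hat x$. The field $-\bar s$ equals $-\partial_t+O(|y-\hat y|)$. Its trajectory from $y^*$ therefore crosses $\Gamma'$ and $\Gamma$ within $\{z>0\}$. It then lies in $\mathcal Z$ and tends to the origin.

Surround a piece of this trajectory by a thin flow box $\mathcal Q$, relatively compact in $\mathcal N$. Its top end lies in $\mathcal C$, beyond $y^*$. Its bottom end lies where $V^\infty=V^0$. The box has bi-Lipschitz coordinates $(\theta,\zeta)$ with $\mathcal D\theta=1$ and $\mathcal D\zeta=0$.

### Step 3: the Jacobian inequality

We work on $\mathcal Q$, or on a small ball compactly contained in $\mathcal C$, with a Lipschitz function $\theta$ satisfying $\mathcal D\theta=1$. Put
$$W=V-\bar V,\qquad U=e^{\rho\theta}W,\qquad J=-\det\nabla_yU,\qquad \mathsf r=|W|+\varepsilon,$$
$$a_l=P_{ll}-\bar P_{ll},\qquad \delta_l=v_l-\bar v_l,$$
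$$B_l=\delta_lP_{ll}-q_l(v_l)+q_l(\bar v_l),\qquad B_l'=a_l\delta_l-B_l,\qquad T_l=B_l+\delta_{-l}P_{l,-l}.$$
The effort $v_l$ maximises $vP_{ll}-q_l(v)$, and $\bar v_l$ maximises $v\bar P_{ll}-q_l(v)$. Hence
$$\tfrac12\delta_l^2\min q_l''\ \le\ B_l,\ B_l'\ \le\ a_l\delta_l, \tag{14}$$
where the minimum is taken between $v_l$ and $\bar v_l$. In particular $T_l=O(|\delta|)$.

Subtracting the two versions of (3) gives
$$e^{-\rho\theta}\mathcal DU_l=\rho W_l+\bar s_la_l+\bar s_{-l}(P_{l,-l}-\bar P_{l,-l})=-T_l+O(\varepsilon). \tag{15}$$
We also have $e^{-\rho\theta}\partial_{y_l}U_l=a_l+O(|W|)$, and the identity
$$\bar s_1\bar s_2J=\mathcal DU_1\,\mathcal DU_2-\bar s_1\,\partial_{y_1}U_1\,\mathcal DU_2-\bar s_2\,\partial_{y_2}U_2\,\mathcal DU_1 .$$
It follows that
$$e^{-2\rho\theta}\bar s_1\bar s_2J=T_1T_2+\bar s_1a_1T_2+\bar s_2a_2T_1+O(\mathsf r|\delta|+\varepsilon).$$
Expand the right side. In the terms $\bar s_la_lB_{-l}$, substitute for $\bar s_la_l$ from (15). In the terms containing $a_l\delta_l$, use $a_l\delta_l=B_l+B_l'$. The result is
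$$e^{-2\rho\theta}\bar s_1\bar s_2J=Q+O(\mathsf r|\delta|+\varepsilon),$$
where
$$\begin{aligned}Q&=\Pi+\bar s_2P_{12}B_2'+\bar s_1P_{21}B_1'+\delta_1\delta_2P_{12}P_{21}-B_1B_2,\\ \Pi&=\bar s_2\bar P_{12}B_2+\bar s_1\bar P_{21}B_1 .\end{aligned} \tag{16}$$

We show that, if $\mathcal U$ is small enough, there are $c,C>0$ independent of $n$ with
$$Q\ge c|\delta|^2-C\mathsf r|\delta| . \tag{17}$$
Below, $o(1)$ denotes a quantity that tends to zero with the diameter of $\mathcal U$, uniformly in $n$. Note that $\bar v=0$ outside $\mathcal U$ and $\bar v=o(1)$ inside. Also $\Pi\ge c|\delta|^2$, by (14) and the positivity of $\bar P_{l,-l}$.

First we bound $B_1B_2$. If $a_l\ge0$, then (15) and $(\bar s_{-l}+\delta_{-l})P_{l,-l}\ge0$ give
$$B_l\le\bar s_{-l}\bar P_{l,-l}+O(\mathsf r).$$
If $a_l<0$, then $B_l\le|a_l|\bar v_l$, and the same bound holds for small $\mathcal U$. Using this bound once for each factor gives $B_1B_2\le\Pi/2+O(\mathsf r|\delta|)$. Therefore
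$$Q\ge\tfrac12\Pi+\delta_1\delta_2P_{12}P_{21}-C\mathsf r|\delta|. \tag{18}$$
This proves (17) when $\delta_1\delta_2\ge0$.

Now suppose $\delta_1<0<\delta_2$; the opposite case is treated in the same way. Then $\bar v_1>0$, so the point lies in $\mathcal U$ and $\delta_1=o(1)$. There $\Pi\ge c_*(B_1+\delta_2^2)$, with $c_*>0$ independent of the size of $\mathcal U$. Put $N=4L^2/c_*$.

*Case $B_1+\delta_2^2\ge N^2\delta_1^2$.* Then
$$|\delta_1\delta_2|P_{12}P_{21}\le \frac{L^2}{N}(B_1+\delta_2^2)\le\frac\Pi4,$$
and (18) gives (17).

*Case $B_1+\delta_2^2<N^2\delta_1^2$.* Then $\delta_2=o(1)$. Since $v_2>0$, we get $P_{22}=q_2'(v_2)=\beta_2+o(1)$. Next, $B_1\ge|\delta_1|(\beta_1-P_{11})$, so
$$\beta_1-N^2|\delta_1|\le P_{11}\le\bar P_{11}.$$
Thus $a_1,a_2=o(1)$, and (15) gives $P_{l,-l}=E_l+o(1)+O(\mathsf r)$. By (14), $B_l,B_l'\ge(\frac12k_l-o(1))\delta_l^2$ and $B_1B_2=o(1)|\delta|^2$. Substituting in (16),
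$$Q\ge E_1E_2\Big(\frac{\delta_1^2}{\lambda_1}+\frac{\delta_2^2}{\lambda_2}+\delta_1\delta_2\Big)-o(1)|\delta|^2-C\mathsf r|\delta| .$$
The quadratic form is positive definite because $\kappa<4$. This completes the proof of (17).

We conclude that $J\ge c|\delta|^2-C|U|^2-C\varepsilon$. By (15), $|\mathcal DU|\le C(|\delta|+\varepsilon)$.

On compact subsets of $\mathcal C$, both $\bar v_l$ are bounded away from zero. There $|a_l|\le C|\delta_l|$, whether or not $v_l=0$. By (15), this gives $|\nabla U|\le C(|\delta|+|U|+\varepsilon)$.

Now let $n\to\infty$. Jacobian determinants are weakly continuous along uniformly Lipschitz, uniformly convergent sequences. The squares of the derivatives are weakly lower semicontinuous. So $U=e^{\rho\theta}(V^\infty-\bar V)$ satisfies, almost everywhere,
$$J\ge c|\mathcal DU|^2-C|U|^2\ \text{ on }\mathcal Q,\qquad J\ge c|\nabla U|^2-C|U|^2\ \text{ locally on }\mathcal C. \tag{19}$$

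### Step 4: unique continuation

Multiply $U$ by a constant so that $\varrho=|U|^2+1/j\le e^{-1}$ for all large $j$. Put
$$h(\varrho)=\frac1{\varrho\log(1/\varrho)},\qquad \omega=h(\varrho)\,(U_2\,dU_1-U_1\,dU_2),\qquad \psi=2\big(h(\varrho)+|U|^2h'(\varrho)\big).$$
Then $d\omega=\psi J\,dy_1\wedge dy_2$ in the sense of distributions. Since $h'\le0$,
$$\psi\ge\frac{2}{\varrho\log^2(1/\varrho)},\qquad \psi|U|^2\le2,\qquad h|U|\le\sqrt\psi . \tag{20}$$

On $\mathcal Q$ take a cutoff $\chi=\chi_1(\theta)\chi_2(\zeta)$. Here $\chi_2$ vanishes near the sides of the box. The factor $\chi_1$ equals $1$ from the bottom to a level beyond $y^*$, and falls to zero in a top portion compactly contained in $\mathcal C$. We arrange that $\chi=1$ near $y^*$.

Let $\Theta=|\nabla U|$ on that top portion, and $\Theta=|\mathcal DU|$ elsewhere. Since $\mathcal D\zeta=0$, we have $|d\zeta\wedge dU_l|\le C|\mathcal DU_l|$. Hence $|d\chi\wedge dU_l|\le C\Theta$ throughout the box.

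The form $\omega$ vanishes near the bottom, because $U$ does. Integration by parts, together with (19) and (20), gives
$$c\int\chi^2\psi\,\Theta^2\le\int\chi^2\psi J+C\le C\int\chi\sqrt\psi\,\Theta+C .$$
By the Cauchy–Schwarz inequality, $\int\chi^2\psi\,\Theta^2$ is bounded independently of $j$.

The function $\Phi_j=\log\log(1/\varrho)$ satisfies $|\mathcal D\Phi_j|\le2\sqrt\psi\,|\mathcal DU|$. So $\chi\,\mathcal D\Phi_j$ is bounded in $L^2$. Near the bottom of the box, $\Phi_j=\log\log j\to\infty$. If $U$ were nonzero at a point near $y^*$, then $\Phi_j$ would stay bounded near that point. Integrating along the trajectories through a neighbourhood of the point would contradict the $L^2$ bound. Hence $V^\infty=V^{\rm I}$ near $y^*$.

On a small ball in $\mathcal C$, repeat the computation with a compactly supported cutoff and $\Theta=|\nabla U|$. It bounds $\nabla\Phi_j$ locally in $L^2$. By Poincaré's inequality, if $U$ vanishes on a nonempty open subset of the ball, it vanishes on the whole ball. Since $\mathcal C$ is connected, $V^\infty=V^{\rm I}$ on $\mathcal C$.

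Exchanging the regions gives $V^\infty=V^{\rm II}$ on $\mathcal C$. Thus $w^{\rm I}=w^{\rm II}$, which contradicts Lemma 2. The Claim and part (a) follow.

### Step 5: parts (b) and (c)

Suppose an equilibrium has nondecreasing values on $\mathcal O$. Apply (E2) with the action $(1,\nu)$, and use (13), monotonicity and $V_l\ge0$. Locally uniformly in $\mathcal N$, for small $T$,
$$V_l(y)\le CT+V_l\big(y-cT(1,1)\big).$$
If $|y'-y|_\infty=cT$, then $y'\ge y-cT(1,1)$, so $V_l(y)\le CT+V_l(y')$. Thus $V$ is locally Lipschitz on $\mathcal N$. By Lemma 1 its residual vanishes almost everywhere, contrary to the Claim. This proves (b).

Finally, suppose an equilibrium has values of class $C^1$ on $\mathcal O$. By Lemma 1 and continuity, the residual vanishes at all positive states of $\mathcal O$. The minimisers $(u_l^*,v_l^*)$ are idle near $0$, because $\nabla_xV$ is bounded there.

Define $\mathcal I$ as in Appendix B, using these minimisers on $\mathcal O$ in place of the strategies. Integration along free orbits gives $V=V^0$ on $\mathcal I$. The argument of Step 2 of Appendix B now applies, with the continuity of $\nabla V$ in place of (12). It gives $V=V^0$ at every point of $\mathcal Z$ whose orbit lies in $\mathcal O$.

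In particular $\nabla V(\hat x)=\nabla V^0(\hat x)$, which has positive entries. If the ball generating $\mathcal N$ is small enough, every point of $\mathcal N$ is either in $\mathcal Z$ or close to $\hat x$. So $P\ge0$ on $\mathcal N$, again contrary to the Claim. ∎

## Appendix D. Proof of Proposition 2 and of (9)

Since $f''(a)=2r(K+A-3a)/K^2$ and $K\ge2A$, we have $f''>0$ on $[0,A)$. The free orbit from $(a,a)$, with $a<A$, is $(X,X)$, where $\dot X=f(X)$ and $X\downarrow0$. Put
$$I_\pm(a)=(\partial_{x_1}\pm\partial_{x_2})V_1^0(a,a),\qquad H(\tau)=n'(X(\tau))\exp\Big(-\rho\tau+\int_0^\tau f'(X)\Big).$$
The variational equation gives
$$I_+=\int_0^\infty H\,d\tau,\qquad I_-=\int_0^\infty e^{-2m\tau}H\,d\tau .$$
On the diagonal,
$$P^0_{11}=\tfrac a2(I_++I_-),\qquad P^0_{12}=\tfrac a2(I_+-I_-),\qquad G^0_1=maI_- . \tag{21}$$

**(a)** Both $I_\pm$ are positive and nondecreasing in $a$, because $X$ increases with $a$ and $n'$, $f'$ are nondecreasing. So $P^0_{11}(a,a)$ increases strictly from $0$. If $\rho\le f'(A)$, Fatou's lemma gives $I_+(a)\to\infty$ as $a\uparrow A$.

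**(b)** Along $\Lambda$, $G^0_1$ is largest at $\hat x$, where it equals $m(\beta-E)$. This gives (J1).

For (J2), note first that $s_l=s(\hat a)>0$. A second variation of the free flow starts at zero and solves the cooperative variational equation with a source. The $l$-th component of the source is $f''(X)$ times the product of the $l$-th components of the two first variations.

For the directions $(1,0)$ and $(0,1)$, this source is positive at positive times. For two equal directions it is nonnegative. Since $n'>0$ and $n''\ge0$, on the diagonal we get
$$\partial_{x_1}\partial_{x_2}V_1^0>0,\qquad (\partial_{x_1}-\partial_{x_2})^2V_1^0\ge0 .$$
The first inequality gives $\gamma_{12}>0$. The second gives
$$\frac{\gamma_{11}-\gamma_{12}}{s(\hat a)}=\beta+\frac{\hat a^2}{2}\Big(I_-'(\hat a)+(\partial_{x_1}-\partial_{x_2})^2V_1^0\Big)>0 .$$

For (J3), suppose $d=\sigma(1-\lambda\pi)>0$. There is nothing to prove if $c\ge1$. Otherwise put
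$$\mathsf a=\lambda(1-\pi),\qquad \mathsf b=\tfrac12\lambda(1-c)=\frac{\lambda\pi(1-\mathsf a)}{1-\lambda\pi}.$$
Then $\mathsf b>0$, so $\mathsf a<1$. The left side of (J3) equals
$$\mathsf b(1-\lambda\pi)+\mathsf b(\lambda-\mathsf b)=\mathsf b(1+\mathsf a-\mathsf b)<\mathsf b(2-\mathsf b)\le1 .$$

**(c)** The first inequality says that $\lambda<2$. Hence $\kappa<4$, and $d>0$ because $\pi<1/2$. On $\Lambda$ we have $\mu_l=m$, $g_l\ge s(\hat a)$ and $n\le n(\hat a)$, which gives the rest of Assumption 2.

**(d)** The function $V^0$ depends smoothly on the parameters near $\Lambda\cup\{0\}$. The matrix $(\gamma_{lj})$ is invertible by (J2), so $\hat x$ persists by the implicit function theorem.

The inequalities in (J1) persist near $\hat x$ because $\sigma_l>0$ and the bound on $G_l^0$ is strict. They persist near the origin because $P^0,G^0=O(|x|)$, and in between by compactness. Conditions (J2) and (J3) are strict inequalities. If $d_l=0$ before the perturbation and $d_l>0$ after it, then $c_l>1$ and (J3) holds.

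For the last part of Assumption 2, use the coordinates at the start of Appendix C. The orbit $\Lambda$ tends to a hyperbolic sink in those coordinates, so the perturbed orbit stays uniformly close to it.

**Proof of (9).** For $n(a)=\eta a^2$, we have $H(0)=2\eta a$ and
$$-\frac{H'}{H}=\vartheta(X)\in[\vartheta(a),\vartheta(0)].$$
Hence $I_+\ge2\eta a/\vartheta(0)$, which gives the first inequality.

The probability density $H/I_+$ dominates the exponential density of rate $\vartheta(0)$ in the likelihood ratio order. If $\vartheta(a)>0$, it is dominated by the exponential density of rate $\vartheta(a)$. Integrating the decreasing function $e^{-2m\tau}$ gives
$$\frac{\vartheta(a)}{\vartheta(a)+2m}\le\frac{I_-}{I_+}\le\frac{\vartheta(0)}{\vartheta(0)+2m},$$
with the left inequality valid when $\vartheta(a)>0$. By (21), $E/\beta=(I_+-I_-)/(I_++I_-)$ at $\hat a$, and the remaining inequalities follow. ∎
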